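# Frequent patterns in ergodic databases: growth rate and phase transitions at linear thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a database with $m$ columns and polynomially many rows, produced independently by one source. For the classical sources, only polynomially many patterns occur in a fixed proportion $r$ of the rows. We ask which sources produce exponentially many such patterns, and at what rate. For every ergodic source and all but countably many $r$, we prove that their number is $2^{(\varphi(r)+o(1))m}$ in probability, where $\varphi$ solves a sumset problem in the Kronecker factor of the source. There are two explicit critical thresholds $r_1\le r_2$. The number is exponential below $r_1$, and subexponential but superpolynomial between $r_1$ and $r_2$. It is polynomial above $r_2$ under a decay condition on pair correlations. For stationary totally ergodic sources, the rate of frequent itemsets is convex and, where positive, is its own inverse. Its slope at the transition is $0$ or $-1/k$ for an integer $k$. In this class, and for a given item probability, the worst sources are the codings of irrational rotations by an arc.

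**Keywords:** Frequent patterns, Random databases, Ergodic sources, Kronecker factor, Sumsets.

## 1 Introduction

Frequent pattern mining [Agrawal et al., 1993] searches a table with $n$ rows and $m$ columns for all combinations of values shared by at least $\gamma$ rows. The number of these combinations is a lower bound on the cost of any algorithm that lists them.

Combinatorial bounds for this problem appear in [Geerts et al., 2001], and Bernoulli and Markovian databases are analysed in [Lhote et al., 2005]. The most general model we know is that of [Lhote, 2010], where the rows are independent words from a common source. If the probability of a pattern decreases exponentially with its size, the average number of frequent patterns is shown there to be polynomial at every linear threshold $\gamma\sim rn$. The hypothesis is verified for Markovian dynamical sources in the sense of [Vallée, 2001], and a result covering all sources is considered unlikely.

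Under that hypothesis, an explosion can only occur when $\gamma/n$ tends to zero. This suggests a question: *which sources have exponentially many frequent patterns at a linear threshold, and how many do they have?*

We answer it for all ergodic sources, with no mixing or regularity assumption. The rate depends only on the almost periodic part of the source, and a bounded number of long patterns account for all frequent patterns up to a small proportion of the columns [Theorem 1]. We then locate the transitions between exponential, intermediate and polynomial growth, the polynomial bound requiring a decay of pair correlations [Theorem 2]. For stationary totally ergodic sources, we prove a reciprocity between threshold and rate, show that the slope at the transition is quantised, and identify the worst sources [Theorem 3]. These include the Sturmian sources, whose rows have the smallest subword complexity among aperiodic words.

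The closest earlier results come from ergodic theory and additive combinatorics. [Björklund and Fish, 2019] reduce unions of translates of a set to a compact group, and prove a dynamical form of the inequality of [Kneser, 1956] with Sturmian extremal cases. In our language, this concerns the density of a single infinite pattern. [Kułaga-Przymus et al., 2015] compute the entropy of hereditary Sturmian shifts, which counts sub-patterns of rows without a frequency constraint. Neither work counts frequent patterns.

Our proofs borrow the second moment argument of [Blum and Hanson, 1960], the greedy encoding of [Kleitman and Winston, 1982], and the concavity argument of [Ruzsa, 1992] (see also [Tao, 2018]). To our knowledge, the rate formula, the two thresholds and the classification of slopes are new.

## 2 Model of databases

### 2.1 Frequent pattern mining

Let $\mathcal E$ be a finite alphabet. An *item* is a pair $(i,a)$ formed by a column $i\ge1$ and a letter $a\in\mathcal E$. A *pattern* is a set of items in distinct columns, possibly empty or infinite. A word $x$ *supports* $X$ if $x_i=a$ for all $(i,a)\in X$.

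In an $n\times m$ database, a pattern on the first $m$ columns is *frequent* if at least $\gamma$ rows support it. We write $N$ for the number of frequent patterns.

### 2.2 Ergodic databases

**Definition 1.** An *ergodic source* consists of an ergodic measure-preserving map $T$ of a standard probability space $(\Omega,P)$, a measurable coding $\sigma:\Omega\to\mathcal E$, and an initial probability $Q=\rho P$. It emits the word $x_i=\sigma(T^i\omega)$, where $\omega$ has law $Q$. It is *stationary* if $\rho=1$.

We put $p_a=P(\sigma=a)$ and discard the trivial case where some $p_a$ equals $1$. The set of $\omega$ whose word supports $X$ is denoted by $[X]$, and $p_X=Q([X])$.

As in [Lhote, 2010], the rows are independent words of the source and $\log n=\Theta(\log m)$. Unless stated otherwise, $\gamma\sim rn$ with $r\in(0,1)$ fixed. "With high probability" (w.h.p.) refers to $m\to\infty$.

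### 2.3 The phase of a source

We recall standard facts on the Kronecker factor [Einsiedler and Ward, 2011]. The eigenfunctions of $T$ generate a factor $\zeta:\Omega\to Z$, which we call the *phase*. Here $Z$ is a compact metrisable abelian group, $\zeta$ sends $P$ to the Haar probability $\nu$, and $\zeta\circ T=\zeta+\alpha$. The sequence $(i\alpha)$ is equidistributed in $Z$. The group $Z$ is trivial exactly when $T$ is weakly mixing. It is connected exactly when $T$ is *totally ergodic*, that is, when all positive powers of $T$ are ergodic.

Let $\nu_0=\rho_0\nu$ be the law of $\zeta$ under $Q$. For bounded $f$, the map $t\mapsto f(\cdot+t)$ is continuous into $L^1(\nu)$, hence also into $L^1(\nu_0)$. Put
$$f_a(z)=P(\sigma=a\mid\zeta=z),\qquad u_a=\mathbf 1_{\sigma=a}-f_a\circ\zeta,\qquad c_a(j)=\int u_a\cdot u_a\circ T^j\,dP.$$
Then $|u_a|\le1$, and
$$\mathbf 1_{[\{(i,a)\}]}=f_a(\zeta+i\alpha)+u_a\circ T^i. \tag{1}$$
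Since $u_a$ is orthogonal to all eigenfunctions, the Koopman–von Neumann theorem gives
$$\sum_{j\le m}|c_a(j)|=o(m). \tag{2}$$

The disjoint sets $D_a=\{f_a=1\}$ consist of the phases that *force* a letter. The *essential interior* $D_a^\circ$ is the largest open set $U$ with $\nu(U\setminus D_a)=0$. For a Borel set $A\subset Z$, define
$$S_a(A)=\{t\in Z:\ \nu((A+t)\setminus D_a)=0\}.$$
These sets are closed, and they are pairwise disjoint when $\nu(A)>0$.

## 3 Main results

### 3.1 The exponential rate

The *rate function* of the source is the non-increasing function
$$\varphi(r)=\sup\Big\{\sum_{a\in\mathcal E}\nu(S_a(A)):\ \nu_0(A)\ge r\Big\}.$$
We denote its right limit at $r$ by $\varphi(r+)$.

**Theorem 1.** *Consider any ergodic source, a threshold $\gamma\sim rn$, and $\eta>0$. Then w.h.p.*
$$\varphi(r+)-\eta\ \le\ \frac1m\log_2N\ \le\ \varphi(r)+\eta .$$
*In particular, $m^{-1}\log_2N\to\varphi(r)$ in probability at every continuity point of $\varphi$.*

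*Moreover, there are finitely many patterns $C_1,\dots,C_L$ with $p_{C_l}\ge r-\eta$, depending only on the source, $r$ and $\eta$, such that w.h.p. every frequent pattern $X$ satisfies $|X\setminus C_l|\le\eta m$ for some $l$.*

### 3.2 The critical thresholds

Taking maxima over $a\in\mathcal E$ and $t\in Z$, define $M_0=1$ and
$$r_1=\max_{a,t}\nu_0(D_a^\circ-t),\qquad r_2=\max_{a,t}\nu_0(D_a-t),\qquad M_k=\max_{a,t}\int f_a(z+t)^k\,d\nu_0(z).$$
We have $r_1\le r_2$, and $M_k$ decreases to $r_2$ by Dini's theorem. For a stationary source, $r_1=\max_a\nu(D_a^\circ)$ and $r_2=\max_a\nu(D_a)$.

**Condition R.** For every letter $a$, $c_a(j)\to0$ as $j\to\infty$.

**Theorem 2.** *Consider any ergodic source and a threshold $\gamma\sim rn$.*

*(i) If $r<r_1$, then $\varphi(r+)>0$. If $r>r_1$, then $\varphi(r)=0$.*

*(ii) If $r<M_k$, then w.h.p. $N\ge cm^k$ for a constant $c>0$. Thus $N$ is superpolynomial when $r<r_2$.*

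*(iii) If Condition R holds and $r>M_{k+1}$, then w.h.p. $N\le Cm^k$ for a constant $C$.*

*(iv) If a stationary source on two letters fails Condition R, then (iii) fails: there is $r>M_2$ for which $N/m\to\infty$ in probability.*

Consequently, $T$ is weakly mixing if and only if all its codings have subexponentially many frequent patterns at all linear thresholds. Indeed, a trivial group $Z$ gives $r_1=0$. Otherwise, coding by a nonempty open subset of $Z$ of measure less than $1$ gives $r_1>0$.

For a mixing source, Condition R holds and $M_k=(\max_ap_a)^k$. This covers the Markovian dynamical sources of [Lhote, 2010], for which (ii) and (iii) give the exact degree whenever $r$ is not one of the $M_k$.

If $n/m\to\infty$, the bounds on $N$ in Theorem 1 and in (ii)–(iii) also hold for the average of $N$, for large $m$. Section 6 shows that the average can behave differently when $n=o(m)$.

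### 3.3 Three lemmas

The first lemma shows that the last term of (1) is negligible for most columns, uniformly in the function against which it is tested.

**Lemma 1.** *For $\delta>0$ there is $b_\delta(m)=o(m)$ such that, for every measurable $g:\Omega\to[0,1]$, at most $b_\delta(m)$ items $(i,a)$ with $i\le m$ satisfy*
$$\Big|\int g\cdot u_a\circ T^i\,dQ\Big|>\delta.$$
*Under Condition R, $b_\delta$ is bounded.*

*Proof.* Choose $H$ with $\int_{\rho>H}\rho\,dP\le\delta/2$. Fix $a$, let $J$ be the set of columns concerned, and let $s_i$ be the signs of the integrals. Removing the set $\{\rho>H\}$ and using Cauchy–Schwarz gives
$$\frac\delta2|J|\le H\,\Big\|\sum_{i\in J}s_i\,u_a\circ T^i\Big\|_{L^2(P)}.$$
Put $\kappa=\delta^2/(8H^2)$ and $R=\#\{0\le j\le m:|c_a(j)|>\kappa\}$. The squared norm is at most $\kappa|J|^2+2R|J|$. Hence $2\kappa|J|^2\le\kappa|J|^2+2R|J|$, so $|J|\le2R/\kappa$. By (2), $R=o(m)$, and $R$ is bounded under Condition R. Sum over $a$. ∎

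**Lemma 2.** *Fix $K$ and $\delta>0$. With probability $1-O(m^Ke^{-cn})$, where $c>0$, every pattern $Y$ of size at most $K$ on the first $m$ columns has the following property: it is frequent if $p_Y\ge r+\delta$, and it is not frequent if $p_Y<r-\delta$.*

*Proof.* Apply Hoeffding's inequality to each of these $O(m^K)$ patterns. ∎

Let $W$ be the set of measurable functions $w:Z\to[0,1]$, with the weak-* topology of $L^\infty(\nu_0)$. It is compact. Put
$$h_{w,a}(t)=\int w(z)\,\big(1-f_a(z+t)\big)\,d\nu_0(z),\qquad A_w=\{w\rho_0>0\}.$$
Then $h_{w,a}$ is continuous, its zero set is $S_a(A_w)$, and $\nu_0(A_w)\ge\int w\,d\nu_0$.

**Lemma 3.** *Given $r$ and $\eta>0$, there are $\delta>0$, sets $A_1,\dots,A_L$ with $\nu_0(A_l)\ge r$, and closed neighbourhoods $U_{l,a}$ of $S_a(A_l)$ such that:*

*(a) $\sum_a\nu\big(U_{l,a}\setminus S_a(A_l)\big)\le\eta$ for every $l$;*

*(b) if $w\in W$ and $\int w\,d\nu_0\ge r-\delta$, then for some $l$ we have $\{h_{w,a}\le2\delta\}\subset U_{l,a}$ for all $a$.*

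*Furthermore, $\varphi$ is left-continuous and the supremum defining it is attained.*

*Proof.* The translates of $f_a$ form a compact subset of $L^1(\nu_0)$. Therefore $w\mapsto h_{w,a}$ is continuous from $W$ to $C(Z)$ with the uniform norm.

Let $W_r=\{w:\int w\,d\nu_0\ge r\}$. For $w\in W_r$, choose $\delta_w>0$ so small that
$$\sum_a\nu\{0<h_{w,a}\le3\delta_w\}\le\eta .$$
Let $V_w$ be the open set of all $w'$ with $\|h_{w',a}-h_{w,a}\|_\infty<\delta_w$ for every $a$. Finitely many sets $V_{w_l}$ cover $W_r$. The complement of their union is compact and misses $W_r$, so they also cover $W_{r-\delta}$ for some positive $\delta\le\min_l\delta_{w_l}$. The sets $A_l=A_{w_l}$ and $U_{l,a}=\{h_{w_l,a}\le3\delta_{w_l}\}$ satisfy (a) and (b).

Applying (b) to indicator functions gives $\varphi(r-\delta)\le\varphi(r)+\eta$, which proves left-continuity. The neighbourhoods $V_w$ also show that $w\mapsto\sum_a\nu\{h_{w,a}=0\}$ is upper semicontinuous on $W_r$. Its supremum there equals $\varphi(r)$ and is attained at some $w$. The set $A_w$ is then optimal. ∎

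### 3.4 Proof of Theorem 1

*Upper bound.* Take the objects of Lemma 3, and work on the event of Lemma 2 with $K=\lceil1/\delta\rceil$.

Let $X$ be frequent. Start with $Y=\emptyset$. As long as some $y\in X$ satisfies $p_{Y\cup\{y\}}<p_Y-\delta$, add it to $Y$. The process stops with $|Y|\le K$. Since $Y\subset X$ is frequent, $p_Y\ge r-\delta$.

Put $w(z)=Q([Y]\mid\zeta=z)$, so that $\int w\,d\nu_0=p_Y$, and take $l$ from Lemma 3(b). For every $y=(i,a)\in X$, formula (1) gives
$$\delta\ \ge\ p_Y-p_{Y\cup\{y\}}=h_{w,a}(i\alpha)-\int_{[Y]}u_a\circ T^i\,dQ .$$
By Lemma 1, all but $b_\delta(m)$ items of $X$ satisfy $h_{w,a}(i\alpha)\le2\delta$. These items belong to
$$\widehat C_l=\{(i,a):i\alpha\in U_{l,a}\}.$$
The sets $U_{l,a}$ are closed. By equidistribution, the number of items of $\widehat C_l$ in the first $m$ columns is therefore at most
$$\Big(\sum_a\nu(S_a(A_l))+\eta+o(1)\Big)m\ \le\ (\varphi(r)+\eta+o(1))\,m. \tag{3}$$
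There are $L$ choices for $l$ and $2^{o(m)}$ choices for the remaining items. Hence $N\le2^{(\varphi(r)+\eta+o(1))m}$, and $\eta$ is arbitrary.

*Lower bound.* For $\nu(A)>0$ and $s\in Z$, consider the pattern
$$C(A,s)=\{(i,a):\ i\alpha+s\in S_a(A)\}.$$
For almost every $\omega$ with $\zeta(\omega)\in A+s$, and every item $(i,a)$ of this pattern, we have $\zeta(\omega)+i\alpha\in D_a$, and hence $x_i=a$. Thus
$$p_{C(A,s)}\ge\nu_0(A+s),$$
and the right side tends to $\nu_0(A)$ as $s\to0$. By Birkhoff's theorem, the columns of $C(A,s)$ have density $\sum_a\nu(S_a(A))$ for almost every $s$. Call such an $s$ *generic*. Generic points exist arbitrarily close to $0$.

If $\nu_0(A)>r$, choose a generic $s$ with $p_{C(A,s)}>r$. By the law of large numbers, the restriction of $C(A,s)$ to the first $m$ columns is w.h.p. frequent, and then so are all its subsets. Optimising over $A$ gives the lower bound.

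*The patterns $C_l$.* Put $C_l=C(A_l,s_l)$, where $s_l$ is generic and so close to $0$ that $p_{C_l}\ge r-\eta$ and $S_a(A_l)-s_l\subset U_{l,a}$ for all $a$. Then $C_l\subset\widehat C_l$. By (3), their difference has at most $(\eta+o(1))m$ items in the first $m$ columns. Running the argument with $\eta/2$ completes the proof. ∎

### 3.5 Proof of Theorem 2

*Part (i).* If $r<r_1$, there are $a$, $t$ and a compact set $A\subset D_a^\circ-t$ with $\nu_0(A)>r$. Then $S_a(A)$ contains a neighbourhood of $t$, so $\varphi(r+)>0$.

Conversely, suppose that $\nu_0(A)\ge r$ and that $S=S_a(A)$ has positive measure. The set $U=\{\mathbf 1_A*\mathbf 1_S>0\}$ is open. For every Borel set $B$,
$$\int_B\mathbf 1_A*\mathbf 1_S\,d\nu=\int_S\nu((A+t)\cap B)\,d\nu(t).$$
Taking $B=Z\setminus D_a$ shows that $U\subset D_a^\circ$. Taking $B=Z\setminus U$ then shows that
$$\nu\big((A+t)\setminus D_a^\circ\big)=0\quad\text{for almost every }t\in S_a(A). \tag{4}$$
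For such a $t$, we get $r\le\nu_0(D_a^\circ-t)\le r_1$.

*An estimate for (ii) and (iii).* Let $\mathcal G$ be the set of products of at most $k$ functions of the form $f_a(\cdot+t)$, including the empty product. It is compact in $L^1(\nu_0)$. Given $\delta>0$, fix a finite $\delta$-net $\mathcal G'\subset\mathcal G$. Call an item $(i,a)$ *exceptional* for a pattern $Y$ if
$$\Big|\int_{[Y]}G(\zeta)\,u_a\circ T^i\,dQ\Big|>\delta\quad\text{for some }G\in\mathcal G'.$$
By Lemma 1, each $Y$ has at most $b(m)=|\mathcal G'|\,b_\delta(m)$ exceptional items in the first $m$ columns. For any other item, the integral is at most $2\delta$ in absolute value for all $G\in\mathcal G$.

A sequence of items $y_l=(i_l,a_l)$, $1\le l\le j$, in distinct columns is *regular* if no $y_l$ is exceptional for $\{y_1,\dots,y_{l-1}\}$. For a regular sequence with $j\le k+1$,
$$\Big|p_{\{y_1,\dots,y_j\}}-\int\prod_{l\le j}f_{a_l}(z+i_l\alpha)\,d\nu_0(z)\Big|\le2j\delta. \tag{5}$$
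To see this, replace the indicators of $y_j,y_{j-1},\dots,y_1$, in that order, by the first term of (1). At each step, the factors already replaced form an element of $\mathcal G$, so the error is at most $2\delta$. By Hölder's inequality, the integral in (5) is at most $M_j$.

*Part (ii).* We may assume $k\ge1$. Choose $\delta$ with $(2k+2)\delta<M_k-r$, and let $a,t$ attain $M_k$. There is an open neighbourhood $V$ of $t$ such that
$$\int\prod_{l\le k}f_a(z+t_l)\,d\nu_0(z)>M_k-\delta\quad\text{for all }t_1,\dots,t_k\in V.$$
For large $m$, at least $\nu(V)m/2$ columns satisfy $i\alpha\in V$. With the letter $a$, they provide at least $(\nu(V)m/2-b(m)-k)^k$ regular sequences of length $k$. By (5), each resulting pattern has probability greater than $r+\delta$. By Lemma 2, they are w.h.p. all frequent. Each is counted at most $k!$ times.

*Part (iii).* Choose $\delta$ with $(2k+3)\delta<r-M_{k+1}$. By (5) and Lemma 2, w.h.p. no frequent pattern contains a regular sequence of length $k+1$.

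Inside a frequent pattern, take a regular sequence that cannot be extended. It has length at most $k$, and all other items of the pattern are exceptional for it. Hence
$$N\le2^{b(m)}\sum_{j\le k}(|\mathcal E|m)^j .$$
Under Condition R, $b(m)$ is bounded.

*Part (iv).* On two letters, the functions $u_a$ are opposite. Write $u$ for one of them and $c$ for their common correlation sequence.

If $c(j)\not\to0$, choose $j_l\to\infty$ such that $c(j_l)$ has a nonzero limit, $j_l\alpha$ converges, and $u\circ T^{j_l}$ converges weakly to some $v$. Then $\langle u,v\rangle\neq0$, so $\beta=\|v\|_2^2>0$. Moreover,
$$\lim_l\lim_{l'}c(j_{l'}-j_l)=\beta,\qquad \lim_l\lim_{l'}(j_{l'}-j_l)\alpha=0 .$$
Let $a$ attain $M_2$. For infinitely many $j$, and for all $i$,
$$p_{\{(i,a),(i+j,a)\}}=\int f_a(z)f_a(z+j\alpha)\,d\nu(z)+c(j)\ \ge\ M_2+\beta/2 .$$
Take $r=M_2+\beta/4$. By Lemma 2, each such $j$ contributes w.h.p. $m-j$ frequent pairs. Thus $N/m\to\infty$ in probability. ∎

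It remains to justify the assertion about averages. The lower bounds pass to the mean directly. The upper bounds hold on the event of Lemma 2, and $N\le(1+|\mathcal E|)^m$ always. When $n/m\to\infty$, the complement of that event contributes $o(1)$ to the mean.

## 4 Totally ergodic databases

In this section the source is stationary. In market basket analysis, one letter $a$ means that a product is bought, and one mines *itemsets*, the patterns that use only this letter. Keeping only $a$ in the preceding proofs shows that Theorem 1 and Theorem 2(i) hold for itemsets. The rate and the critical threshold become
$$\varphi_a(r)=\max\{\nu(S_a(A)):\nu(A)\ge r\},\qquad d=\nu(D_a^\circ)\le p_a<1 .$$

We write characters additively, as continuous homomorphisms $\chi:Z\to\mathbb T=\mathbb R/\mathbb Z$. Let $\Gamma$ be the group generated by the characters at which $\mathbf 1_{D_a^\circ}$ has a nonzero Fourier coefficient.

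**Theorem 3.** *Consider a stationary totally ergodic source. Then $\varphi$ and $\varphi_a$ are convex on $(0,1)$, so the limits in Theorem 1 exist for every $r$. If $d>0$, statements (i)–(iii) hold.*

*(i) The function $\varphi_a$ maps $(0,d)$ onto itself, and $\varphi_a(\varphi_a(r))=r$ there.*

*(ii) If $\Gamma$ has rank at least $\ell$, then $\varphi_a(d-\varepsilon)=O(\varepsilon^\ell)$ as $\varepsilon\downarrow0$.*

*(iii) The left derivative of $\varphi_a$ at $d$ belongs to $\{0,-1,-\frac12,-\frac13,\dots\}$. It is nonzero if and only if $D_a^\circ=\chi^{-1}(B)$ up to a null set, for a nonzero character $\chi$ and a finite union of arcs $B$. In that case, choose $\chi$ and $B$ so that $B$ consists of $k$ disjoint nondegenerate closed arcs and has no rotational symmetry. Then $\varphi_a(d-\varepsilon)=\varepsilon/k$ for all small $\varepsilon>0$.*

*(iv) For any value of $d$, we have $\varphi_a(r)\le(p_a-r)_+$. Equality holds at some $r<p_a$ if and only if $(\mathbf 1_{x_i=a})_i$ has the law of a stationary coding of an irrational circle rotation by an arc. It then holds at all $r$.*

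Part (i) is a reciprocity law. If threshold $r$ yields $2^{(s+o(1))m}$ frequent itemsets with $s>0$, then threshold $s$ yields $2^{(r+o(1))m}$.

Part (iv) implies $\varphi(r)\le\sum_a(p_a-r)_+$. Equality holds for an irrational rotation coded with one arc per letter, as one sees by taking $A=[0,r]$. At the level of the group $Z$, part (iv) is Kneser's inequality with its case of equality. We recover it from convexity and the case $k=1$ of (iii).

### 4.1 Convexity and reciprocity

If $Z$ is trivial, all rates vanish. Otherwise $\nu$ has no atoms, and we follow Ruzsa's argument.

Take $A$ optimal for $\varphi(r)$. Shrinking it if necessary, assume $\nu(A)=r$. The continuous function $t\mapsto\nu(A\setminus(A+t))$ vanishes at $0$ and has mean $r(1-r)$. Since $Z$ is connected, it takes every value $\varepsilon\in(0,r(1-r))$. For a corresponding $t$, the sets $A\cap(A+t)$ and $A\cup(A+t)$ have measures $r-\varepsilon$ and $r+\varepsilon$. Writing $S_a=S_a(A)$, we have
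$$S_a(A\cap(A+t))\supset S_a\cup(S_a-t),\qquad S_a(A\cup(A+t))=S_a\cap(S_a-t).$$
Adding measures gives
$$\varphi(r-\varepsilon)+\varphi(r+\varepsilon)\ge2\varphi(r).$$
Being non-increasing and left-continuous, $\varphi$ is upper semicontinuous. If it exceeded one of its chords, the rightmost point of maximal excess would contradict the last inequality. Hence $\varphi$ is convex. The same proof applies to $\varphi_a$.

From now on, put $D=D_a^\circ$. By (4), $\varphi_a(r)\ge s$ holds exactly when there are sets $A,S$ with $\nu(A)\ge r$ and $\nu(S)\ge s$ such that $z+t\in D$ for almost every $(z,t)\in A\times S$. This condition is symmetric, so
$$\varphi_a(r)\ge s\iff\varphi_a(s)\ge r\qquad(0<r,s<1). \tag{6}$$

Let $d>0$. The function $\varphi_a$ is positive on $(0,d)$ and, by continuity, vanishes on $[d,1)$. Thus (6) gives $\varphi_a\le d$, and convexity gives
$$0<\varphi_a(r)\le d-r\qquad(0<r<d). \tag{7}$$
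For $r<d$, put $s=\varphi_a(r)$. By (6), $\varphi_a(s)\ge r$. If the inequality were strict, continuity would provide $s'>s$ with $\varphi_a(s')\ge r$. Then (6) would give $\varphi_a(r)\ge s'$, a contradiction. This proves (i).

### 4.2 The transition

We use the function $\Delta(t)=\nu(D\setminus(D+t))$. Pseudometrics of this kind also appear in [Jing and Tran, 2020]. We write $\|x\|$ for the distance from $x\in\mathbb T$ to $0$.

Let $A$ be optimal for $\varphi_a(d-\varepsilon)$, and let $S$ be the set of $t$ with $\nu((A+t)\setminus D)=0$. By (4), $\nu(S)=\varphi_a(d-\varepsilon)$. For $t,t'\in S$, the sets $D-t$ and $D-t'$ both contain $A$ up to null sets. Consequently,
$$\Delta(t-t')\le\varepsilon\quad(t,t'\in S),\qquad\text{and so}\qquad\varphi_a(d-\varepsilon)\le\nu\{\Delta\le\varepsilon\}. \tag{8}$$

Comparing the Fourier coefficients of $D$ and $D+t$ gives
$$|e^{2\pi\mathrm i\chi(t)}-1|\;|\widehat{\mathbf 1_D}(\chi)|\le2\Delta(t).$$
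By the triangle inequality, every $\chi\in\Gamma$ therefore has a constant $C_\chi$ such that
$$\|\chi(t)\|\le C_\chi\Delta(t)\quad\text{for all }t. \tag{9}$$
Linearly independent characters $\chi_1,\dots,\chi_\ell$ send $\nu$ to Lebesgue measure on $\mathbb T^\ell$. If they lie in $\Gamma$, then (8) and (9) give $\varphi_a(d-\varepsilon)\le\prod_j(2C_{\chi_j}\varepsilon)$. This proves (ii).

For (iii), convexity shows that $\lambda=\lim_{\varepsilon\downarrow0}\varphi_a(d-\varepsilon)/\varepsilon$ exists and that $\varphi_a(d-\varepsilon)\ge\lambda\varepsilon$.

*If $\lambda>0$, then $\Gamma$ is cyclic.* The group $\Gamma$ is nonzero because $0<d<1$, and torsion-free because $Z$ is connected. By (ii), it has rank one. Identify it with a subgroup of $\mathbb Q$, some character $\chi_1$ corresponding to $1$.

If $\Gamma$ contains a reduced fraction with denominator $q$, it contains a character $\psi$ with $q\psi=\chi_1$. Let $\varepsilon$ be small, depending on $\psi$. On the set $\{\Delta\le\varepsilon\}$, (9) gives $\|\psi(t)\|<1/(2q)$, and hence
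$$\|\psi(t)\|=\|\chi_1(t)\|/q\le C_{\chi_1}\varepsilon/q.$$
By (8), $\lambda\le2C_{\chi_1}/q$. The denominators are thus bounded, and $\Gamma$ has a generator $\chi$.

*If $\lambda>0$, then $D$ comes from finitely many arcs.* The Fourier series of $\mathbf 1_D$ involves only multiples of $\chi$. So $D=\chi^{-1}(B)$ up to a null set, for a Borel set $B\subset\mathbb T$. The frequencies of $\mathbf 1_B$ generate $\mathbb Z$. Therefore the continuous function $\Delta_B(x)=|B\setminus(B+x)|$ vanishes only at $0$.

Since $\Delta=\Delta_B\circ\chi$, (8) shows that $\{\Delta_B\le\varepsilon\}$ has measure at least $\lambda\varepsilon$. This set therefore contains a point $x_\varepsilon$ with $\|x_\varepsilon\|\ge\lambda\varepsilon/3$, and necessarily $x_\varepsilon\to0$. The difference quotients of $\mathbf 1_B$ with steps $x_\varepsilon$ have $L^1$ norm at most $6/\lambda$, and they converge to its distributional derivative. Hence $\mathbf 1_B$ has bounded variation, and $B$ is a finite union of arcs up to a null set.

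*The value of the slope.* Now let $D=\chi^{-1}(B)$ up to a null set, where $\chi\ne0$ and $B$ is any finite union of arcs. The group of rotations preserving $B$ up to null sets has some finite order $q$. Replacing $\chi$ by $q\chi$, we may assume that this group is trivial, and that $B$ consists of $k$ disjoint nondegenerate closed arcs.

Then $\Delta_B(x)=k\|x\|$ near $0$, and $\Delta_B$ is bounded away from zero outside any neighbourhood of $0$. For small $\varepsilon$, the first part of (8) therefore places $\chi(S)$ in an arc of length $\varepsilon/k$. So $\varphi_a(d-\varepsilon)\le\varepsilon/k$.

For equality, take $S=\chi^{-1}([0,\varepsilon/k])$, and let $A$ be the preimage of $B$ with the last $\varepsilon/k$ of each arc removed. This proves (iii).

### 4.3 The worst sources

The inequality in (iv) follows from (7), the vanishing of $\varphi_a$ on $[d,1)$, and $d\le p_a$.

Suppose equality holds at some $r<p_a$. Then $d=p_a$, and the convex function $\varphi_a$ touches its affine upper bound $d-r$ at an interior point. The two therefore coincide on $(0,d)$. By (iii), $D=\chi^{-1}(B)$ for a single arc $B$. Since $\int f_a\,d\nu=p_a=\nu(D)$, we have $f_a=\mathbf 1_D$ almost everywhere. Almost surely, then,
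$$x_i=a\iff\chi(\zeta)+i\chi(\alpha)\in B.$$
Here $\chi(\zeta)$ is uniform, and $\chi(\alpha)$ is irrational because its multiples are dense.

Conversely, consider such a coding with angle $\theta$, and let $r<r'<p_a$. The columns with $i\theta\in[0,p_a-r']$ modulo $1$ form an itemset of density $p_a-r'$ and probability at least $r'$. Its restriction to the first $m$ columns is w.h.p. frequent. Theorem 1 gives $\varphi_a(r)\ge p_a-r'$, and we let $r'\downarrow r$. This completes the proof of Theorem 3. ∎

## 5 Three models of databases

The following sources are stationary and satisfy Condition R.

**A noisy rotation.** Let an irrational rotation emit $1$ on an arc of length $d\in(0,1)$, and an independent fair bit elsewhere. This source has positive entropy. Here $r_1=r_2=d$ and $M_k=d+(1-d)2^{-k}$. For $r<d$, we obtain $N=2^{(d-r+o(1))m}$ in probability. For $r>d$, we obtain w.h.p.
$$N=\Theta(m^k),\qquad k=\Big\lfloor\log_2\frac{1-d}{r-d}\Big\rfloor,$$
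provided the logarithm is not an integer. The degree diverges as the threshold decreases to $d$.

**Square-free integers.** Take $\Omega=Z=\prod_p\mathbb Z/p^2\mathbb Z$, the product being over primes, and $\alpha=(1,1,\dots)$. Emit $1$ when no coordinate is zero, and $0$ otherwise. A row has the limiting law of the square-free indicator on a random window of integers [Cellarosi and Sinai, 2013].

The set $D_1$ has measure $6/\pi^2$. Its complement $D_0$ is open and dense, so $D_1^\circ$ is empty. Thus
$$r_1=1-6/\pi^2\approx0.392,\qquad r_2=6/\pi^2\approx0.608 .$$
Between these values, $N$ is superpolynomial and subexponential.

**Several frequencies.** Let a minimal rotation of $\mathbb T^\ell$ emit $1$ exactly on a convex body $D\subset[-\frac18,\frac18]^\ell$ of volume $d$. Then
$$\varphi_1(r)=\big(d^{1/\ell}-r^{1/\ell}\big)^\ell\qquad(0<r<d),$$
so the exponent in Theorem 3(ii) is optimal.

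To see this, replace an optimal $A$ by the support of $\nu|_A$, and put $S=S_1(A)$. Then $A+S\subset D$. After opposite translations of $A$ and $S$, we may assume $0\in S$, so $A\subset D$ and $S\subset D-D$. The inclusion $A+S\subset D$ then lifts to $\mathbb R^\ell$, where the Brunn–Minkowski inequality gives the upper bound. Homothetic copies of $D$ attain it.

## 6 Limits of the model

The next statement shows that "subexponential" cannot be improved for weakly mixing sources. It also shows that Theorem 1 does not extend to sublinear thresholds, or to averages when there are few rows.

**Proposition 1.**

*(a) For every positive sequence $\varepsilon_m\to0$, some stationary weakly mixing source has w.h.p. $N\ge2^{\varepsilon_mm}$ at each $r<1/2$.*

*(b) Given sequences $n(m)$ and $\gamma(m)=o(n)$, some stationary mixing source has w.h.p. $N\ge2^m$.*

*(c) If $n=o(m)$, the stationary coding of an irrational rotation by two half-circles has $\mathbb EN=2^{(1+o(1))m}$ at every linear threshold, although $\varphi(r)=(1-2r)_+$.*

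*Proof.* (a) Let $\mu$ be the law on $\mathbb T$ of $\sum_j\pm\beta_j$, with independent fair signs, $\beta_1\le1/4$ and $0<\beta_{j+1}\le\beta_j/3$. Let $\xi$ be a complex Gaussian white noise with control measure $\mu$, and put
$$G_j=\operatorname{Re}\int e^{2\pi\mathrm ij\theta}\,d\xi(\theta).$$
Since $\mu$ has no atoms, this stationary Gaussian process is weakly mixing [Cornfeld et al., 1982]. The source emits its signs.

Let $k(m)$ be the least $k$ with $\sum_{j>k}\beta_j\le m^{-3}$, and put $q=2^{k(m)}$. Then $q\to\infty$. If the $\beta_j$ decrease fast enough, we also have $q^q\le1/\varepsilon_m$ for large $m$.

The support of $\mu$ splits into $q$ pieces $J$ of mass $1/q$, each within $m^{-3}$ of a point $\theta_J$. For $j\le m$, the variable $G_j$ differs from $\operatorname{Re}\sum_Je^{2\pi\mathrm ij\theta_J}\xi(J)$ by at most $2\pi m^{-2}$ in $L^2$. By the pigeonhole principle, there is a set $I$ of at least $m/q^q$ columns on which each $j\theta_J$ varies by at most $1/q$ modulo $1$. Therefore
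$$\mathbb E\max_{j,j'\in I}|G_j-G_{j'}|\le\frac{2\pi}{\sqrt q}+\frac{4\pi}m\longrightarrow0 .$$
The probability that all signs on $I$ are positive thus tends to $1/2$. This pattern and all its subsets are w.h.p. frequent.

(b) Emit $1$ at the points of a stationary renewal process whose gap $\tau$ has full support and finite mean, and $0$ elsewhere. This source is mixing. A row is entirely zero with probability
$$\frac{\mathbb E(\tau-m)_+}{\mathbb E\tau}\ \ge\ \frac12\Pr(\tau^*\ge2m),$$
where $\tau^*$ is the size-biased gap. The law of $\tau^*$ can be any law of full support on the positive integers. Choose it so that the right side exceeds $2\gamma/n+n^{-1/2}$ for large $m$. Then w.h.p. at least $\gamma$ rows are entirely zero.

(c) Fix $s\in(0,1/2)$. For an arc $A$ of length $s$, the pattern $C(A,0)$ has density $1-2s$ and probability at least $s$. All rows support it with probability at least $s^n=2^{-o(m)}$. Hence $\mathbb EN\ge2^{(1-2s-o(1))m}$. Let $s\to0$, and use $N\le n2^m$ for the upper bound. ∎

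We have not determined the behaviour at the jumps of $\varphi$, or the exact degree when $r=M_k$. The precise growth in the intermediate phase of the square-free source also remains open.

## References

[Agrawal et al., 1993] R. Agrawal, T. Imieliński and A. Swami. Mining association rules between sets of items in large databases. *Proc. ACM SIGMOD*, 1993.

[Björklund and Fish, 2019] M. Björklund and A. Fish. Approximate invariance for ergodic actions of amenable groups. *Discrete Analysis*, 2019. arXiv:1607.02575.

[Blum and Hanson, 1960] J. R. Blum and D. L. Hanson. On the mean ergodic theorem for subsequences. *Bull. Amer. Math. Soc.* 66, 1960.

[Cellarosi and Sinai, 2013] F. Cellarosi and Ya. G. Sinai. Ergodic properties of square-free numbers. *J. Eur. Math. Soc.* 15, 2013.

[Cornfeld et al., 1982] I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai. *Ergodic Theory*. Springer, 1982.

[Einsiedler and Ward, 2011] M. Einsiedler and T. Ward. *Ergodic Theory with a View towards Number Theory*. Springer, 2011.

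[Geerts et al., 2001] F. Geerts, B. Goethals and J. Van den Bussche. A tight upper bound on the number of candidate patterns. *Proc. IEEE ICDM*, 2001.

[Jing and Tran, 2020] Y. Jing and C.-M. Tran. Minimal and nearly minimal measure expansions in connected unimodular groups. arXiv:2006.01824.

[Kleitman and Winston, 1982] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[Kneser, 1956] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 1956.

[Kułaga-Przymus et al., 2015] J. Kułaga-Przymus, M. Lemańczyk and B. Weiss. On invariant measures for $\mathscr B$-free systems. *Proc. London Math. Soc.* 110, 2015.

[Lhote, 2010] L. Lhote. Number of frequent patterns in random databases. In *Advances in Data Analysis*, Birkhäuser, 2010. hal-01082026.

[Lhote et al., 2005] L. Lhote, F. Rioult and A. Soulet. Average number of frequent (closed) patterns in Bernoulli and Markovian databases. *Proc. IEEE ICDM*, 2005.

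[Ruzsa, 1992] I. Z. Ruzsa. A concavity property for the measure of product sets in groups. *Fund. Math.* 140, 1992.

[Tao, 2018] T. Tao. An inverse theorem for an inequality of Kneser. *Proc. Steklov Inst. Math.* 303, 2018. arXiv:1711.04337.

[Vallée, 2001] B. Vallée. Dynamical sources in information theory: fundamental intervals and word prefixes. *Algorithmica* 29, 2001.
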